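\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}

\title{Semiparametric efficiency bounds for uniformly valid inference under informative sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survey weights are usually recorded only for sampled units, so a small group with very large weights can go unnoticed. The efficiency bound of Morikawa, Terada and Kim for informative Poisson sampling does not reflect this possibility. This paper derives the exact bound for confidence limits that are valid uniformly over all weight distributions below a cap $M_N\le\infty$, where $N$ is the population size. The new bound equals theirs if and only if $\lim M_N/\sqrt N$ is at most an explicit constant, and is strictly stronger otherwise. The optimal influence functions are obtained for each of their three target parameters. When the weights are unrestricted, the optimal lower limit for the mean of an outcome in $[0,1]$ has the Horvitz--Thompson variance, whatever covariates are available. An adaptive confidence limit attains the bound without a working model or smoothness of the nuisance functions, and it is valid in finite samples.
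\end{abstract}

\noindent\textit{Keywords:} confidence limit; positivity; power envelope; semiparametric efficiency bound; survey weight.

\section{Introduction}

Survey data are often used to draw conclusions about the model that generated a finite population. The design is informative when the inclusion probabilities remain related to the outcome after conditioning on the covariates. Weighting by the inverse inclusion probabilities removes the resulting bias, but it can inflate the variance. Pfeffermann and Sverchkov \cite{PS} and Kim and Skinner \cite{KS}, among others, modified the weights to reduce this cost.

Morikawa, Terada and Kim \cite{MTK} determined how far the variance can be reduced under Poisson sampling. They treated the weight as a random variable and applied the missing data theory of \cite{RRZ,RR}. Their main result, Theorem 3.1 of \cite{MTK}, gives the efficient score and the efficiency bound for a parameter defined by a moment equation, a regression function or a conditional density. Later work has added nonresponse \cite{MBA} and Bayesian procedures that need no convergence rate for the weight model \cite{MKC}. Chiba and Morikawa \cite{CM} treated dependent noninformative designs under positivity.

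These bounds are determined by smooth perturbations of one population. Informative sampling admits another kind of perturbation. Give a fraction of order $N^{-1/2}$ of the population weights of order $\sqrt N$ or more. This changes the parameter by as much as a standard error, yet with nonvanishing probability no member of the group is sampled. Since the weights of unsampled units are not observed, the data cannot exclude such a group. A confidence limit that is valid throughout the model must allow for it.

Several ideas used here come from earlier work. In off-policy evaluation, the empirical likelihood intervals of \cite{KLM} allow for mass at unobserved extreme weights, and \cite{WWRKM} truncate the augmentation term to keep an estimating function bounded below. Optimal influence functions under a bias constraint are classical in robust statistics \cite{Rieder94}. Rieder \cite{RiederCone} derived power bounds over tangent cones, and Armstrong and Koles\'ar \cite{AK} obtained optimal one-sided intervals in convex Gaussian models by balancing bias and variance. For a mean with a fixed known bound, finite-sample validity is compatible with the usual efficiency bound \cite{RW,Ming,ZD}. The present problem differs from these in having both a Gaussian and a Poisson component in the limit. To our knowledge, its efficiency bound has not been derived.

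This paper makes three contributions. First, we derive the efficiency bound for uniformly valid confidence limits for every value of $\kappa=\lim M_N/\sqrt N\in[0,\infty]$, where $M_N$ is a known cap on the weights. The bound needs no moment of the weights, and it covers conditional moment models as well as the three targets of \cite{MTK}. The bound of \cite{MTK} is the case $\kappa=0$, and we find the exact value of $\kappa$ beyond which ours is strictly stronger. Second, we compute the optimal influence functions. They form a one-parameter family with the efficient influence function of \cite{MTK} at one end. Third, we construct a confidence limit that is valid for every $N$ and attains the new bound, which shows that the bound is exact.

\section{Basic setup}

\subsection{Notation}

Let $(X_i,Y_i,W_i)$, $i=1,\dots,N$, be independent copies of $(X,Y,W)$. The variables $X$ and $Y$ take values in known Borel subsets $\mathcal X$ and $\cY$ of Euclidean spaces, and $1<W<\infty$. Given the population, the indicators $\delta_i$ are independent Bernoulli$(1/W_i)$ variables. We observe $O_i=(X_i,\delta_i,\delta_iY_i,\delta_iW_i)$. This is Setting 1 of \cite{MTK}, the setting of their main theorem. Write $Z=(X,Y)$.

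The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^q$. The three models of \cite{MTK} are
\[
\text{(a) } E\{U(\theta;Z)\}=0,\qquad
\text{(b) } E(Y\mid X)=\mu(X;\theta),\qquad
\text{(c) } Y\mid X\sim f(y\mid X;\theta)\,dy,
\]
where $U$ has dimension $q$ in (a), $Y$ is scalar in (b), and $dy$ is a $\sigma$-finite measure in (c). We treat (a) and (b) as cases of the \emph{moment model}
\[
E\{U(\theta;Z)\mid R\}=0,
\]
where $R$ is a known Euclidean function of $X$ and $U$ has any finite dimension.

The true law is $P$, with parameter $\theta_0$. Expectations and the $L^2$ norm $\|\cdot\|$ refer to $P$. The target is $\tau_0=v^\top\theta_0$ for a fixed $v\ne0$. Put $U_0=U(\theta_0;Z)$, $\dot U_0=\partial U(\theta_0;Z)/\partial\theta^\top$ and $S=\partial\log f(Y\mid X;\theta_0)/\partial\theta$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z(p)=\Phi^{-1}(1-p)$. We use the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

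The following conditions hold throughout.
\begin{itemize}
\item[A1.] In the moment model, $U$ is measurable, continuous in $y$ and twice continuously differentiable in $\theta$. The function $U$ and these derivatives are bounded by a finite measurable function $F(z)$, and $E(F^3\mid R)$ is bounded. The eigenvalues of $E(U_0U_0^\top\mid R)$ are bounded away from zero.

In (c), $f$ is twice continuously differentiable in $\theta$, and $\sup_x\int\sup_\theta|\partial_\theta^jf|\,dy<\infty$ for $j=1,2$. The family $f(y\mid x;\theta)\,dy\,P_X(dx)$ is differentiable in quadratic mean at $\theta_0$ with score $S$.
\item[A2.] The point $\theta_0$ is interior to $\Theta$, and the map $\Gamma$ defined below is onto $\mathbb R^q$.
\end{itemize}

\subsection{Augmented weighting estimators}

Define a closed subspace $\cD$ of $L^2(P)$ and a continuous linear map $\Gamma$ on it by
\begin{align*}
\cD&=\{D=A(R)^\top U_0:E|A|^2<\infty\}, &\Gamma(D)&=-E(\dot U_0^\top A) &&\text{in the moment model},\\
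\cD&=\{D(Z)\in L^2:E(D\mid X)=0\}, &\Gamma(D)&=E(DS) &&\text{in (c)}.
\end{align*}
Let $\cH$ be the space of square integrable functions
\begin{equation}\label{psi}
\psi=\delta WD+(1-\delta W)C(X),\qquad D\in\cD .
\end{equation}
Here $D=E(\psi\mid Z,W)$, and $C$ is the value of $\psi$ when $\delta=0$. Also,
\begin{equation}\label{norm}
\|\psi\|^2=E(D^2)+E\{(W-1)(D-C)^2\}.
\end{equation}
The influence functions for $v^\top\theta$ form the set $\cI=\{\psi\in\cH:\Gamma(D)=v\}$. If $\cI$ is nonempty, let $\psi_\eff$ be its element of least norm and put $\sigma_\eff=\|\psi_\eff\|$. Theorem 3.1 of \cite{MTK} identifies $\psi_\eff$ in (a)--(c), and $\sigma_\eff^2$ is their bound for $v^\top\theta$.

\subsection{Uniformly valid confidence limits}

Let $\cM_\theta(M)$ be the set of laws of $(Z,W)$ that satisfy the model with parameter $\theta$ and have $W\le M$. The analyst knows a cap $M_N\in(1,\infty]$, where $M_N=\infty$ leaves the weights unrestricted. We assume that $P\in\cM_{\theta_0}(M_N)$ for large $N$ and that
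\[
\kappa_N=M_N/\sqrt N\longrightarrow\kappa\in[0,\infty].
\]
Fix $\alpha\in(0,1)$. A possibly randomized statistic $L_N$ is a \emph{uniformly valid} lower confidence limit if
\begin{equation}\label{valid}
\limsup_{N\to\infty}\ \sup_{\theta\in\Theta}\ \sup_{P'\in\cM_\theta(M_N)}P'(L_N>v^\top\theta)\le\alpha .
\end{equation}
Its \emph{power} at $h>0$ is $P(L_N>\tau_0-h/\sqrt N)$. The Wald limit based on an estimator with asymptotic variance $\sigma^2$ has limiting power $\Phi\{h/\sigma-z(\alpha)\}$. Upper limits are obtained by replacing $v$ with $-v$.

\section{Semiparametric efficiency bound}

A unit with a very large weight is almost never sampled. It then contributes $C(x)$ to \eqref{psi}, although its expected contribution is $D(x,y)$. This motivates the \emph{sensitivity} $b(\psi)$ of $\psi\in\cH$. It is the least $b\in[0,\infty]$ such that, for almost every $x$,
\[
C(x)-D(x,y)\le b .
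\]
The inequality is required for all $y\in\cY$ in the moment model, and for $f(\cdot\mid x;\theta_0)$-almost all $y$ in (c). For $b\in[0,\infty]$ put
\[
\sigma_b=\inf\{\|\psi\|:\psi\in\cI,\ b(\psi)\le b\}.
\]
The set in braces is convex. It is also closed, since convergence of $\psi$ in $L^2$ gives almost sure convergence of $C$, $D$ and $A$ along a subsequence. When nonempty, it therefore has a unique element $\psi_b$ of least norm. In particular, $\psi_\infty=\psi_\eff$.

For $m\in[0,\infty]$ let $d(m)=\sup_{b\in[0,\infty]}(h-mb)_+/\sigma_b$, and define
\begin{equation}\label{rho}
\rho_\kappa(h)=
\begin{cases}
\displaystyle\inf_{0\le u<\log(1/\alpha)}\{d(\kappa u)-z(\alpha e^u)\},&\kappa<\infty,\\[2ex]
h/\sigma_0-z(\alpha),&\kappa=\infty .
\end{cases}
\end{equation}
In \eqref{rho}, a fraction $\kappa u/\sqrt N$ of the population has weight $M_N$. The number of its members in the sample is asymptotically Poisson with mean $u$, so all of them are missed with probability tending to $e^{-u}$.

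\begin{thm}\label{main}
Assume A1 and A2, and let $h>0$.
\begin{itemize}
\item[(i)] Every uniformly valid lower confidence limit satisfies
\[
\limsup_{N\to\infty}P(L_N>\tau_0-h/\sqrt N)\le\Phi\{\rho_\kappa(h)\}.
\]
\item[(ii)] Suppose that $\cI\neq\emptyset$. Then $\rho_\kappa(h)\le h/\sigma_\eff-z(\alpha)$, with equality if and only if
\begin{equation}\label{threshold}
\kappa\le\kappa^*:=\frac{\alpha}{\phi\{z(\alpha)\}}\,\frac{\sigma_\eff}{b(\psi_\eff)} .
\end{equation}
If $E(W)<\infty$, then $\kappa^*<\infty$ unless $\psi_\eff$ is a function of $X$ alone. This exception cannot occur in (b) or (c).
\end{itemize}
\end{thm}

\begin{rem}
The proof of (i) uses validity only along particular sequences of laws. For $\kappa=0$ these are smooth submodels through $P$. Applied to the Wald limit of a regular estimator, the proof therefore recovers the variance bound $\sigma^2_\eff$ of \cite{MTK}. That bound remains correct for regular estimators. Theorem \ref{main} shows that no uniformly valid procedure reaches it when $\kappa>\kappa^*$.
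\end{rem}

One further condition is used to compute $\psi_b$ and to attain the bound.
\begin{itemize}
\item[A3.] $E(W^{1+\eta})<\infty$ for some $\eta>0$, and $\theta_0$ is the only parameter value at which $P$ satisfies the model. In the moment model, $F$ is constant.
\end{itemize}
Some restriction on the range of $U$ is unavoidable. Even with complete data, there is no nontrivial uniformly valid limit for an unrestricted mean \cite{BS}. Model (c) needs neither a bounded outcome nor a bounded score.

\begin{thm}\label{explicit}
Assume A1--A3. For every $b\in[0,\infty]$ the function $\psi_b=\delta WD_b+(1-\delta W)C_b$ exists and has the following form. In (b) and (c), $t\in\mathbb R^q$ is a Lagrange multiplier for which $\Gamma(D_b)=v$.

\smallskip\noindent
For model (a),
\[
D_b=-v^\top\{E(\dot U_0)\}^{-1}U_0,\qquad
C_b(x)=\min\left[\frac{E\{(W-1)D_b\mid x\}}{E(W-1\mid x)},\ b+\inf_{y\in\cY}D_b(x,y)\right].
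\]
For model (b), evaluate $\mu$ and $\dot\mu=\partial\mu/\partial\theta$ at $(x;\theta_0)$, and put $\varepsilon=Y-\mu$, $y_-=\inf\cY$ and $y_+=\sup\cY$. Then $D_b=A_b(x)\varepsilon$, where $(A_b(x),C_b(x))$ minimizes
\begin{equation}\label{qp}
A^2E(W\varepsilon^2\mid x)-2AC\,E(W\varepsilon\mid x)+C^2E(W-1\mid x)-2A\,t^\top\dot\mu
\end{equation}
over $(A,C)\in\mathbb R^2$ subject to $C\le b+A(y_\pm-\mu)$. In particular,
\[
\psi_0=\frac{t^\top\dot\mu\,\{\delta W(Y-y_*)-(\mu-y_*)\}}{E\{W(Y-y_*)^2\mid x\}-(\mu-y_*)^2},
\]
where $y_*=y_-$ if $t^\top\dot\mu\ge0$ and $y_*=y_+$ otherwise.

\smallskip\noindent
For model (c), put $\bar\pi=1/E(W\mid x,y)$. Then
\[
D_b=C_b(x)+\max[\bar\pi\{t^\top S-C_b(x)\},\,-b],
\]
where $C_b(x)$ is the unique number for which $E(D_b\mid x)=0$.
\end{thm}

For $b=\infty$ the equations are linear, and they reduce to those of \cite[Theorem 3.1]{MTK}. For example, (c) gives $C_\infty=t^\top E(\bar\pi S\mid x)/\{E(\bar\pi\mid x)-1\}$. The other end, $b=0$, gives the variance bound $\sigma_0^2$ for unrestricted weights.

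\begin{example}[Population mean]
Let $\cY=[0,1]$, $U=Y-\theta$ and $v=1$. Theorem \ref{explicit} gives $\psi_0=\delta WY-\theta_0$, the influence function of the Horvitz--Thompson estimator $N^{-1}\sum_i\delta_iW_iY_i$. With unrestricted weights, no use of the covariates can improve on this variance in a uniformly valid lower limit.

Suppose that in fact $W\equiv w$, and that $Y$ is Bernoulli and independent of $X$. Then
\[
\sigma_\eff^2=w\theta_0(1-\theta_0),\qquad \sigma_0^2=w\theta_0-\theta_0^2,\qquad b(\psi_\eff)=\theta_0 .
\]
The ratio $\sigma_0^2/\sigma_\eff^2$ is unbounded as $\theta_0\to1$. For $w=25$, $\theta_0=0.9$ and $\alpha=0.05$, the ratio is $9.64$ and $\kappa^*\approx0.81$. At $N=10^4$, this threshold corresponds to a cap only about three times the actual weight.
\end{example}

\begin{example}[Normal linear model]
Let $Y\mid x\sim N(x^\top\theta,1)$ with $\mathcal X$ bounded, and suppose that in fact $W\equiv w$. Then $b(\psi_\eff)=\infty$, so $\kappa^*=0$. Theorem \ref{explicit} gives $C_0=-\gamma|t^\top x|$, where $w\gamma=\gamma\Phi(\gamma)+\phi(\gamma)$, and $v=\Phi(\gamma)E(XX^\top)t/w$. Hence $\sigma_0^2=t^\top v=\sigma_\eff^2/\Phi(\gamma)$. This ratio tends to $2$ as $w\to\infty$, so half of the information is lost at small sampling fractions.
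\end{example}

\section{Adaptive estimation}

\subsection{A finite-sample test}

Define the critical value
\[
c_\alpha(r)=\sup_{0\le u<\log(1/\alpha)}\{ru+z(\alpha e^u)\}\quad(r\in\mathbb R),\qquad c_\alpha(\infty)=\infty .
\]
The derivative of $u\mapsto-z(\alpha e^u)$ is the Mills ratio $(1-\Phi)/\phi$ at $z(\alpha e^u)$. This function of $u$ is therefore convex, has slope $r_\alpha=\alpha/\phi\{z(\alpha)\}$ at zero, and tends to infinity at $\log(1/\alpha)$. Its convex conjugate is $c_\alpha$. Thus $c_\alpha(r)\ge z(\alpha)$, and $c_\alpha$ is finite on $\mathbb R$, nondecreasing and unbounded. It is jointly continuous in $(\alpha,r)$.

We use the following theorem of Bentkus and G\"otze \cite{BG}. Let $\xi_1,\dots,\xi_\ell$, $\ell\ge2$, be centered i.i.d.\ variables with variance $\sigma^2>0$. The Kolmogorov distance between the law of $\sum\xi_i/\{\sum(\xi_i-\bar\xi)^2\}^{1/2}$ and $\Phi$ is at most $c_0E|\xi_1|^3/(\sigma^3\sqrt\ell)$, where $c_0$ is an absolute constant. Put $c_1=4c_0+2$.

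\begin{lem}\label{test}
Let $\xi_1,\dots,\xi_\ell$, $\ell\ge2$, be i.i.d.\ with mean at most zero and values in $[-B,T]$, where $0\le B\le\infty$ and $0<T<\infty$. Put $\hat w^2=\sum(\xi_i-\bar\xi)^2$ and $\hat\alpha=\alpha-c_1T/\hat w$. Then the event
\begin{equation}\label{reject}
\min_i\xi_i\ge-T,\qquad\hat\alpha>0,\qquad
\frac{\sum_i\xi_i}{\hat w}\ge c_{\hat\alpha}\left(\frac{B\alpha^{-1/\ell}}{\hat w}\right)
\end{equation}
has probability at most $\alpha$.
\end{lem}

The test does not reject after seeing a very negative value. This is how it gains the factor $e^{-u}$ in the bound.

\subsection{Nonparametric confidence limit}

For a bounded function $a$, put $D^a_\theta=a(R)^\top U(\theta;Z)$ in the moment model and $D^a_\theta=a(Z)-\int a(X,y)f(y\mid X;\theta)\,dy$ in (c). Under A1--A3 there is a known $K\ge1$ such that $D_\theta^a$ and its first two derivatives in $\theta$ are bounded by $K\|a\|_\infty$. Moreover, $\Gamma(D^a_{\theta_0})=-E(\partial_\theta D^a_{\theta_0})$. For a triple $(a,C,b)$ with $0\le b<\infty$, define
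\begin{equation}\label{cand}
\psi_\theta=\delta WD^a_\theta+(1-\delta W)\min\Big\{C(X),\ b+\inf_{y\in\cY}D^a_\theta(X,y)\Big\}.
\end{equation}

A \emph{step function of level $k$} is constant on each dyadic cube of side $2^{-k}$ in the cube with sides $[-k,k)$, vanishes elsewhere, and has coordinates bounded by $k$. Let $\cE_k$ contain the indicators of the cubes of levels $1,\dots,k$ and their negatives. In the moment model these are multiplied by each coordinate vector.

For $N>\max(16,1/\alpha)$ put
\[
n=\lceil N^{3/4}\rceil,\qquad \ell=N-n,\qquad k=\lfloor\log\log N\rfloor,\qquad T=\sqrt N/\log N .
\]
Fix $h>0$ and let $J(\sigma,r)=h/\sigma-c_\alpha(r/\sigma)$. Write $\mathbb P_n$ for the average over the first $n$ population units.

\begin{enumerate}
\item With $\zeta_{\theta,e}=\delta W(D^e_\theta+K)/K-1$, let
\[
\Theta_N=\Big\{\theta\in\Theta:\max_{e\in\cE_k}\big(\sqrt n\,\mathbb P_n\zeta_{\theta,e}-\mathbb P_n\zeta_{\theta,e}^2\big)\le\log(N|\cE_k|)\Big\},
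\]
and choose $\tilde\theta\in\Theta_N$.
\item Consider the triples in which $a$ and $C$ are step functions of level $k$, $b\in[0,k]$,
\[
\hat\Gamma(a):=-\mathbb P_n(\delta W\partial_\theta D^a_{\tilde\theta})=v,\qquad\text{and}\qquad\sigma^2:=\mathbb P_n\psi_{\tilde\theta}^2>0 .
\]
Choose one that maximizes $J(\sigma,\kappa_Nb)$ to within $1/N$. Denote the resulting quantities by $\hat a$, $\hat b$, $\hat\sigma$ and $\hat\psi_\theta$.
\item For $\theta\in\Theta_N$, apply the test \eqref{reject} to $\xi_i=\min\{\hat\psi_\theta(O_{n+i}),T\}$, $i=1,\dots,\ell$. Use $B=M_N\hat b+Kk$, and replace $\alpha$ by $\alpha-1/N$. Set
\[
\hat L_N=\inf\{v^\top\theta:\theta\in\Theta_N\text{ is not rejected}\}.
\]
\end{enumerate}
Put $\hat L_N=-\infty$ for smaller $N$, or if no choice is available in Step 1 or 2. The choices are made measurably, and probabilities refer to completed measures.

\begin{thm}\label{attain}
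Assume A1--A3.
\begin{itemize}
\item[(i)] For every $N$, $\theta\in\Theta$ and $P'\in\cM_\theta(M_N)$, we have $P'(\hat L_N>v^\top\theta)\le\alpha$.
\item[(ii)] $P(\hat L_N>\tau_0-h/\sqrt N)\to\Phi\{\rho_\kappa(h)\}$.
\item[(iii)] If $\kappa\le\kappa^*$ or $\kappa=\infty$, the same $\hat L_N$ has limiting power $\Phi\{\rho_\kappa(h')\}$ at every $h'>0$.
\end{itemize}
\end{thm}

Under A1--A3, the bound of \cite{MTK} is therefore attained by a uniformly valid limit exactly when \eqref{threshold} holds. The construction also gives an efficient point estimator, without the bounded weights and kernel smoothness conditions of \cite[Theorem 4.2]{MTK}.

\begin{cor}\label{point}
Assume A1--A3, and carry out Steps 1 and 2 with $\kappa_N$ replaced by $0$. Then $v^\top\tilde\theta+\ell^{-1}\sum_{i>n}\hat\psi_{\tilde\theta}(O_i)$ is asymptotically linear for $\tau_0$ with influence function $\psi_\eff$.
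\end{cor}

\section{Conclusion}

The precision of uniformly valid inference under informative sampling depends on the ratio of the largest possible weight to $\sqrt N$. Up to the threshold \eqref{threshold}, the bound of \cite{MTK} can be reached with guaranteed coverage. Beyond it, the exact bound is \eqref{rho}, and the influence functions of Theorem \ref{explicit} take the place of the efficient score.

The results concern Poisson sampling. The procedure of Section 4 is designed to establish attainability, and it may be very conservative at moderate sample sizes. For $\kappa^*<\kappa<\infty$ it is shown to be optimal only at the chosen $h$. A more practical procedure, and the best two-sided interval that is not formed from two one-sided limits, remain to be studied.

\appendix
\section{Technical Proofs}

\subsection{The bound}

Put $\epsilon=N^{-1/2}$ and $p(x)=P(\delta=0\mid X=x)>0$. Let $Q$ be the law of $O$.

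In the moment model there is a bounded function $V(Z)$ with
\[
E(V\mid R)=0,\qquad E(U_0V^\top\mid R)=I .
\]
To obtain it, center $U_01\{F\le j\}$ given $R$ and multiply by the inverse of $E(U_0U_0^\top1\{F\le j\}\mid R)$. By A1, this inverse is bounded when $j$ is large.

A finite measure $\nu$ on $\mathcal X\times\cY$, with total mass $|\nu|$, is \emph{admissible} if the following hold for some $c>0$. It is concentrated on $\{p(x)\ge c\}$, and its $X$-marginal has a bounded $P_X$-density $\omega$. In the moment model it is concentrated on $\{F\le1/c\}$, and in (c) it has a bounded $P_Z$-density $\dot\nu$.

A \emph{direction} is a triple $(t,g,\nu)$ with $t\in\mathbb R^q$, $g=g(Z,W)$ and $\nu$ admissible, such that
\begin{equation}\label{dir}
E(g)+|\nu|=0,\qquad E(gD)+\nu(D)=t^\top\Gamma(D)\quad\text{for all }D\in\cD .
\end{equation}
We require $g$ to be bounded in the moment model, and $g-t^\top S$ to be bounded in (c). The directions form a convex cone. The \emph{observed score} of a direction is the centered function
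\[
s=E(g\mid O)+(1-\delta)\omega(X)/p(X).
\]
In the moment model, let $\bar\nu(\varphi)$ be the $P_R$-density of the $R$-marginal of $\varphi\,d\nu$. The second condition in \eqref{dir} is then equivalent to
\begin{equation}\label{dir2}
E(gU_0\mid R)+\bar\nu(U_0)+E(\dot U_0\mid R)t=0 .
\end{equation}
Every pair $(t,\nu)$ extends to a direction. In the moment model take $g=-|\nu|-V^\top\{\bar\nu(U_0)+E(\dot U_0\mid R)t\}$, and in (c) take $g=t^\top S-\dot\nu$.

\begin{lem}\label{path}
Let $(t,g,\nu)$ be a direction with $v^\top t=-h$, and with $\nu=0$ if $\kappa=0$. Put $u=|\nu|/\kappa$, where $u=0$ if $\kappa\in\{0,\infty\}$. If $\alpha e^u<1$, then the upper limit of the power at $h$ of any uniformly valid $L_N$ is at most $\Phi\{\|s\|-z(\alpha e^u)\}$.
\end{lem}

\begin{proof}
Say that finite measures $P'_N$ have score $g$ at $P$ if
\[
\int\{(dP_N')^{1/2}-(1+\epsilon g/2)(dP)^{1/2}\}^2=o(\epsilon^2).
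\]
Put $\theta_N=\theta_0+\epsilon t$ and $w_N=\min(M_N,N)$. For large $N$ we construct laws
\begin{equation}\label{PN}
P_N=P_N'+\epsilon\,\nu_N\otimes(\text{unit mass at }W=w_N)\ \in\ \cM_{\theta_N}(M_N).
\end{equation}
Here $P_N'$ will have score $g$ at $P$. The $X$-marginal of $\nu_N$ will have a density $\omega_N$ that vanishes off $\{p\ge c\}$ and converges uniformly to $\omega$.

In the moment model take $\nu_N=\nu$ and $dP_N'=\{1+\epsilon g+\epsilon V^\top\chi_N(R)\}dP$. The total mass of $P_N$ is one. With $U_N=U(\theta_N;Z)$, the model restriction reads
\[
E(U_N\mid R)+\epsilon E(gU_N\mid R)+\epsilon\bar\nu(U_N)+\epsilon E(U_NV^\top\mid R)\chi_N=0 .
\]
By A1 and \eqref{dir2}, the first three terms sum to $O(\epsilon^2)$, and $E(U_NV^\top\mid R)=I+O(\epsilon)$, uniformly in $R$. The equation therefore has a solution $\chi_N=O(\epsilon)$, as required.

In (c) put $g_1=g-t^\top S$. By \eqref{dir}, $E(g_1\mid Z)+\dot\nu(Z)=a_0(X)$ almost surely for a bounded centered function $a_0$. Fix a version of the law of $W$ given $Z$ under which $1<W\le\operatorname{ess\,sup}_PW$ for every $z$. Change $g_1$ on a null set so that the identity holds for every $z$. Let $\tilde P_N$ be the law formed from $P_X$, $f(\cdot\mid\cdot;\theta_N)$ and this conditional law. Take $dP_N'=(1+\epsilon g_1)d\tilde P_N$ and $d\nu_N=\dot\nu\,d\tilde P_{N,Z}$. The $Z$-marginal of $P_N$ is $(1+\epsilon a_0)\,d\tilde P_{N,Z}$, so \eqref{PN} holds. The other two properties follow from A1.

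Let $Q_N$ and $Q_N'$ be the measures induced on $O$ by $P_N$ and $P_N'$. A measurable map turns a quadratic mean score into its conditional expectation \cite[Lemma 25.34]{vdV}. Applying this to $(Z,W,\delta)$, after normalizing the total mass, shows that $Q_N'$ has score $E(g\mid O)$ at $Q$. The unsampled part of the last term in \eqref{PN} adds $\epsilon j_N\,dQ$, where
\[
j_N=(1-1/w_N)(1-\delta)\omega_N/p .
\]
These functions are nonnegative and bounded, and they converge uniformly to $(1-\delta)\omega/p$.

We claim that $dQ_N''=dQ_N'+\epsilon j_N\,dQ$ has score $s$. Let $q_N$ and $q_0$ be densities of $Q_N'$ and $Q$, and put $\Delta=(q_N+\epsilon j_Nq_0)^{1/2}-q_N^{1/2}$. The set $\{q_N<q_0/4\}$ has $Q$-probability $O(\epsilon^2)$. Since $\Delta^2\le\epsilon j_Nq_0$, it contributes $O(\epsilon^3)$ to $\int\Delta^2$. Off this set,
\[
\Delta=\frac{\epsilon j_Nq_0}{(q_N+\epsilon j_Nq_0)^{1/2}+q_N^{1/2}}\le\epsilon j_Nq_0^{1/2},
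\]
and $q_N/q_0\to1$ in $Q$-probability. Bounded convergence gives $\int(\Delta-\epsilon j_Nq_0^{1/2}/2)^2=o(\epsilon^2)$, which proves the claim.

The measure $Q_N''$ has mass $1-u_N/N$, where $u_N=\sqrt N|\nu_N|/w_N\to u$. Its normalization $\bar Q_N$ also has score $s$, and
\[
Q_N^{\otimes N}\ge(1-u_N/N)^N\,\bar Q_N^{\otimes N}.
\]
Since $v^\top\theta_N=\tau_0-h/\sqrt N$, condition \eqref{valid} gives
\[
\limsup_N\bar Q_N^{\otimes N}(L_N>\tau_0-h/\sqrt N)\le\alpha e^u .
\]
Under $Q^{\otimes N}$, the log likelihood ratio of $\bar Q_N^{\otimes N}$ to $Q^{\otimes N}$ converges in law to $N(-\|s\|^2/2,\|s\|^2)$ \cite[Lemma 25.14]{vdV}. The Neyman--Pearson lemma now gives the result.
\end{proof}

\begin{lem}\label{dual}
For $m\in[0,\infty]$, let $\mathcal S_m$ be the set of observed scores of directions with $v^\top t=-h$ and $|\nu|\le m$. Then $\inf_{s\in\mathcal S_m}\|s\|\le d(m)$.
\end{lem}

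\begin{proof}
The set $\mathcal S_m$ is nonempty and convex. Suppose that the infimum $d'$ is positive. Let $s_*$ be the element of least norm in the closure of $\mathcal S_m$, and put $\psi=-s_*/d'$. Then $E(\psi)=0$, $\|\psi\|=1$ and
\begin{equation}\label{sep}
E(\psi s)\le-d'\qquad\text{for all }s\in\mathcal S_m .
\end{equation}
The directions with $v^\top t=0$ and $\nu=0$ form a linear space, and adding their scores leaves $\mathcal S_m$ unchanged. Hence $\psi$ is orthogonal to those scores.

Put $D=E(\psi\mid Z,W)$. Taking $t=0$ and $\nu=0$ shows that $D$ is orthogonal to every bounded element of $\mathcal N=(\cD\oplus\mathbb R)^\perp\subset L^2(P)$. Consider the map
\[
g\mapsto g-E(g)-V^\top E(U_0g\mid R)\qquad\text{or}\qquad g\mapsto g-E(g)-E(g\mid Z)+E(g\mid X),
\]
according to the model. It is a continuous projection onto $\mathcal N$ and preserves boundedness. Bounded elements are therefore dense in $\mathcal N$. As $E(D)=0$, we obtain $D\in\cD$. Let $C(X)$ be the value of $\psi$ at $\delta=0$. Solving $D=W^{-1}\psi|_{\delta=1}+(1-W^{-1})C$ shows that $\psi$ has the form \eqref{psi}.

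For any direction, \eqref{dir} gives
\[
E(\psi s)=E(gD)+\nu(C)=t^\top\Gamma(D)+\nu(C-D).
\]
Taking $\nu=0$ and $v^\top t=0$ yields $\Gamma(D)=\lambda v$ for some $\lambda$. Taking $\nu=0$ in \eqref{sep} yields $\lambda>0$.

Next, the supremum of $\nu(C-D)$ over admissible $\nu$ with $|\nu|\le m$ is at least $m\,b(\psi)$. To see this, let $0\le b'<b(\psi)$. In (c), take $\dot\nu$ proportional to the indicator of $\{C-D>b',\ p\ge c\}$ for small $c$. In the moment model, $U$ is continuous in $y$ and $\cY$ is separable. So there are $y_0\in\cY$ and $c>0$ such that
\[
\{x:C(x)-D(x,y_0)>b',\ p(x)\ge c,\ F(x,y_0)\le1/c\}
\]
has positive probability. Take $\nu$ proportional to $P_X$ restricted to this set, with $y=y_0$. In both cases $\nu(C-D)\ge b'|\nu|$, and $|\nu|$ can be any finite number up to $m$.

Now \eqref{sep} gives $d'\le\lambda h-m\,b(\psi)$. The function $\psi/\lambda$ belongs to $\cI$ and has norm $1/\lambda$. With $b=b(\psi/\lambda)$, we conclude that $d'\le\lambda(h-mb)\le(h-mb)_+/\sigma_b\le d(m)$.
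\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}(i).}
If $\kappa<\infty$, apply Lemmas \ref{path} and \ref{dual} with $m=\kappa u$, and take the infimum over $u$. If $\kappa=\infty$, apply them with $m=\infty$, noting that $d(\infty)=h/\sigma_0$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{main}(ii).}
By uniqueness of $\psi_\eff$, we have $\sigma_b>\sigma_\eff$ exactly when $b<b(\psi_\eff)$. This settles the case $\kappa=\infty$.

Let $\kappa<\infty$. The choice $u=0$ gives the inequality. If $\kappa\le\kappa^*$, then $d(\kappa u)\ge h/\sigma_\eff-r_\alpha u$. Convexity gives $-z(\alpha e^u)\ge-z(\alpha)+r_\alpha u$, so equality holds. If $\kappa>\kappa^*$, choose $b_1<b(\psi_\eff)$ with $\kappa b_1>r_\alpha\sigma_\eff$. For small $u$,
\[
d(\kappa u)\le\max\{h/\sigma_{b_1},\ (h-\kappa ub_1)_+/\sigma_\eff\}=(h-\kappa ub_1)/\sigma_\eff .
\]
The derivative of $(h-\kappa ub_1)/\sigma_\eff-z(\alpha e^u)$ at zero is $r_\alpha-\kappa b_1/\sigma_\eff<0$. The inequality is therefore strict.

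If $E(W)<\infty$, then $\psi_\eff$ is orthogonal to $\delta W-1$, which means $E\{(W-1)(D-C)\}=0$. If also $b(\psi_\eff)=0$, then $D\ge C$, so $\psi_\eff=D=C(X)$ almost surely. In (b) and (c) this forces $D=E(D\mid X)=0$, contradicting $\Gamma(D)=v$. \qed

\subsection{Optimal influence functions}

Assume A1--A3 from now on. The functions $D^a_{\theta_0}$ with $a$ a step function form a dense subspace of $\cD$. By A2, there are step functions $a_1,\dots,a_q$ such that the vectors $\Gamma(D^{a_i}_{\theta_0})$ are the standard basis of $\mathbb R^q$. Pairing a bounded $D$ with the constant $C=-\sup|D|$ gives an element of $\cH$ with sensitivity zero. Every value of $\Gamma$ is therefore achieved with sensitivity zero. In particular,
\begin{equation}\label{pos}
\sigma_0<\infty,\qquad\rho_\kappa(h)\ge h/\sigma_0-z(\alpha)>-z(\alpha).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{explicit}.}
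In (a), the equation $\Gamma(D)=v$ determines $D$. For each $x$, \eqref{norm} is a quadratic in $C$, to be minimized subject to $C\le b+\inf_yD$. This gives the stated formula.

For (b) and (c), the function $v'\mapsto\inf\{\|\psi\|^2:\Gamma(D)=v',\ b(\psi)\le b\}$ is finite and convex on $\mathbb R^q$. Let $2t$ be a subgradient at $v$. Then $\psi_b$ minimizes $\|\psi\|^2-2t^\top\Gamma(D)$ over all $\psi\in\cH$ with $b(\psi)\le b$. The constraints now act separately at each $x$. We may replace $\psi_b$ by the conditional minimizer on any set of $x$ where the latter has bounded conditional second moment. Hence $\psi_b$ solves the conditional problem for almost every $x$.

In (b), that problem is the strictly convex program \eqref{qp}. For fixed $A$, the unconstrained minimizer in $C$ is a weighted mean of $D$. So for $b=0$ we have $C=\inf_yD$, and minimization over $A$ gives $\psi_0$.

In (c), put $G=D-C$, so that $C=-E(G\mid x)$. The conditional problem is to minimize
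\[
E(G^2/\bar\pi\mid x)-\{E(G\mid x)\}^2-2E(G\,t^\top S\mid x)\qquad\text{over }G\ge-b .
\]
This is strictly convex because $\bar\pi<1$. The continuous function $C\mapsto C+E[\max\{\bar\pi(t^\top S-C),-b\}\mid x]$ has slope at least $1-E(\bar\pi\mid x)>0$, so it has a unique zero. Take this $C$ and $G=\max\{\bar\pi(t^\top S-C),-b\}$. The derivative of the objective towards any $G'\ge-b$ is
\[
2E\{(G/\bar\pi+C-t^\top S)(G'-G)\mid x\}.
\]
The first factor is nonnegative and vanishes where $G>-b$. The derivative is therefore nonnegative, and $G$ is the minimizer. \qed

\medskip
Call $(a,C,b)$ a \emph{step triple} if $a$ and $C$ are step functions, $b<\infty$ and $\Gamma(D^a_{\theta_0})=v$. The function $\psi_{\theta_0}$ in \eqref{cand} then lies in $\cI$ and has sensitivity at most $b$.

\begin{lem}\label{dense}
Every $\psi\in\cI$ is an $L^2$ limit of functions $\psi_{\theta_0}$ given by step triples. If $b(\psi)\le b<\infty$, the triples can all have third entry $b$.
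\end{lem}

\begin{proof}
We first reduce to bounded functions without increasing the sensitivity. In the moment model, multiply $\psi$ by $1\{|A|\le j\}$, so that $a=A$ and $D$ are bounded. Then clip $C$ to $[-j',j']$ with $j'\ge\sup|D|$. This moves $D-C$ towards zero, and \eqref{norm} gives convergence as $j'\to\infty$ and then $j\to\infty$.

In (c), multiply $\psi$ by $1\{|C|\le j\}$. Then $G=D-C$ satisfies $E(WG^2)<\infty$, and $\psi=\delta WG-E(G\mid X)$. Let $a$ be $G$ clipped to $[-j',j']$, and take $C=-E(a\mid X)$. The squared error is at most $E\{W(G-a)^2\}$, which tends to zero.

The sensitivity is now at most some finite $b$. In (c) we may take $a\ge-b$ everywhere. Approximate $a$ and $C$ almost surely by uniformly bounded step functions $a^{(j)}$ and $C^{(j)}$, keeping $a^{(j)}\ge-b$ in (c). In both models,
\[
\liminf_j\Big\{b+\inf_yD^{a^{(j)}}_{\theta_0}(X,y)\Big\}\ge C(X)\quad\text{almost surely}.
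\]
The minimum in \eqref{cand} thus converges boundedly to $C$. Since $E(W)<\infty$, the functions \eqref{cand} converge to $\psi$ in $L^2$. Adding vanishing multiples of $a_1,\dots,a_q$ restores $\Gamma=v$.
\end{proof}

\begin{lem}\label{near}
For every $\gamma>0$ there is a step triple with $\lim_NJ(\|\psi_{\theta_0}\|,\kappa_Nb)\ge\rho_\kappa(h)-\gamma$.
\end{lem}

\begin{proof}
For $\kappa=0$ apply Lemma \ref{dense} to $\psi_\eff$. For $\kappa=\infty$ apply it to $\psi_0$ with $b=0$. Now let $0<\kappa<\infty$, and consider the convex set
\[
\mathcal K=\{(\lambda,\beta)\in[0,\infty)^2:\text{some }\psi\in\cH\text{ has }\|\psi\|\le1,\ \Gamma(D)=\lambda v,\ b(\psi)\le\beta\}.
\]
Put $\rho'=\sup_{\mathcal K}\{\lambda h-c_\alpha(\kappa\beta)\}$, which is finite because $\lambda\le1/\sigma_\eff$.

The open convex set $\{(\lambda,\beta)\in\mathbb R^2:\lambda h-c_\alpha(\kappa\beta)>\rho'\}$ is disjoint from $\mathcal K$. For each $\beta$ it contains all large $\lambda$. A separating functional can therefore be written as $\lambda h-\kappa u\beta$ with $u\in\mathbb R$, and
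\[
0\le\sup_{\mathcal K}(\lambda h-\kappa u\beta)\le\rho'+\inf_r\{c_\alpha(r)-ru\}.
\]
By biconjugation, the last infimum is $z(\alpha e^u)$ if $0\le u<\log(1/\alpha)$, and $-\infty$ otherwise. So $u$ lies in that interval. The set $\mathcal K$ contains $(1/\sigma_b,b/\sigma_b)$ for each finite $b$, and $\sigma_b\to\sigma_\infty$ as $b\to\infty$ by Lemma \ref{dense}. The supremum is thus at least $d(\kappa u)$, and $\rho'\ge\rho_\kappa(h)$ follows.

Choose $(\lambda,\beta)\in\mathcal K$ with $\lambda h-c_\alpha(\kappa\beta)>\max\{\rho_\kappa(h)-\gamma,-z(\alpha)\}$, which is possible by \eqref{pos}. Then $\lambda>0$. Add a nonnegative multiple of $\psi_0$ to the corresponding $\psi$ so that the sum has norm one. This raises $\lambda$ to some $\lambda'$ and leaves the sensitivity at most $\beta$. Division by $\lambda'$ gives an element of $\cI$ with norm $1/\lambda'$ and sensitivity at most $b=\beta/\lambda'$. It satisfies
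\[
J(1/\lambda',\kappa b)=\lambda'h-c_\alpha(\kappa\beta)>\rho_\kappa(h)-\gamma .
\]
Lemma \ref{dense} completes the proof.
\end{proof}

\subsection{Attainment}

\noindent\textbf{Proof of Lemma \ref{test}.}
The event is empty if $B=\infty$, so let $B<\infty$. Put $p_1=\Pr(\xi_1<-T)$ and $e^{-u}=(1-p_1)^\ell$. There is nothing to prove if $e^{-u}\le\alpha$.

Otherwise condition on $\min_i\xi_i\ge-T$, and mark the conditional law by a prime. The variables are then i.i.d.\ in $[-T,T]$. Their sum $\Sigma$ satisfies
\[
E'\Sigma\le\frac{\ell Bp_1}{1-p_1}=\ell B(e^{u/\ell}-1)\le B\alpha^{-1/\ell}u .
\]
By the definition of $c_{\hat\alpha}$, the event \eqref{reject} implies
\[
(\Sigma-E'\Sigma)/\hat w\ge z(\hat\alpha e^u).
\]
Let $w^2=\operatorname{Var}'\Sigma$. If $w=0$ the test does not reject, so let $w>0$ and put $\gamma=T/w$. We have $\hat w^2\le\sum(\xi_i-E'\xi_i)^2$, and the right side has mean $w^2$ and variance at most $4T^2w^2$. Chebyshev's inequality gives $\Pr'(\hat w>2w)\le\gamma^2$.

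Suppose that $c_1\gamma<2\alpha$, so that $\gamma<1$. On $\{\hat w\le2w\}$ we have $\hat\alpha\le\alpha-c_1\gamma/2$. The error in the theorem of Bentkus and G\"otze is at most $2c_0\gamma$. The probability of \eqref{reject} is therefore at most
\[
e^{-u}\{\gamma^2+(\alpha-c_1\gamma/2)e^u+2c_0\gamma\}\le\alpha .
\]
If $c_1\gamma\ge2\alpha$, then $\hat\alpha>0$ requires $\hat w>(c_1\gamma/\alpha)w\ge2w$. By the preceding bound and Markov's inequality, this has conditional probability at most $\min\{\gamma^2,\alpha^2/(c_1\gamma)^2\}\le\alpha/c_1$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{attain}(i).}
Under $P'\in\cM_\theta(M_N)$, each $\zeta_{\theta,e}$ has mean zero and is at least $-1$. Since $\exp(x-x^2)\le1+x$ for $x\ge-1/2$, the variable $\exp(\sqrt n\,\mathbb P_n\zeta_{\theta,e}-\mathbb P_n\zeta_{\theta,e}^2)$ has mean at most one. Markov's inequality and a union bound give $P'(\theta\notin\Theta_N)\le1/N$.

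Given the first $n$ units, the variables $\hat\psi_\theta(O_i)$, $i>n$, are i.i.d.\ with mean zero. By \eqref{cand}, they are at least $-M_N\hat b-Kk$. Lemma \ref{test} shows that $\theta$ is rejected with probability at most $\alpha-1/N$. The event $\hat L_N>v^\top\theta$ requires either $\theta\notin\Theta_N$ or rejection of $\theta$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{attain}(ii).}
Let $\Lambda_N$ denote a fixed power of $\log N$, which may change between occurrences. The size of $\cE_k$ and the number of coordinates of a triple are $O(\Lambda_N)$. The functions \eqref{cand} are bounded by a multiple of $k(\delta W+1)$. They are Lipschitz in $(\theta,a,C,b)$, in the supremum norm, with a constant of the same form.

We use the following consequence of \cite[Example 19.7 and Corollary 19.35]{vdV}. Suppose that $|\varphi_\theta-\varphi_{\theta'}|\le H|\theta-\theta'|$ with $H\in L^2$. Then the expected supremum of the normalized empirical process of $\varphi_\theta-\varphi_{\theta_0}$ over $|\theta-\theta_0|\le r$ is $O(r\|H\|)$.

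\emph{Localization.} The vectors $\Gamma(D^e_{\theta_0})$, $e\in\cE_j$, span $\mathbb R^q$ for large $j$. For each $\theta\ne\theta_0$, A3 gives some $e\in\bigcup_j\cE_j$ with $E(D^e_\theta)>0$, because dyadic cubes determine finite signed measures. Use Taylor expansion near $\theta_0$ and compactness elsewhere. This gives fixed $j$ and $c>0$ with
\[
\max_{e\in\cE_j}E(D^e_\theta)\ge c|\theta-\theta_0|\qquad(\theta\in\Theta).
\]
For $e\in\cE_j$, both $\sqrt n\{\mathbb P_n\zeta_{\theta,e}-E(D^e_\theta)/K\}$ and $\mathbb P_n\zeta_{\theta,e}^2$ are $O_P(1)$ uniformly in $\theta$. Hence, with probability tending to one,
\begin{equation}\label{loc}
\theta_0\in\Theta_N\subset\{\theta:|\theta-\theta_0|\le r_N\},\qquad r_N=(\log N)^2/\sqrt n .
\end{equation}

\emph{Uniform approximations.} Expand $a$ in cube indicators and apply Chebyshev's inequality to each. Together with \eqref{loc}, this gives
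\begin{equation}\label{gam}
\sup_a|\hat\Gamma(a)-\Gamma(D^a_{\theta_0})|=O_P(\Lambda_N/\sqrt n).
\end{equation}
Also, uniformly over the triples of level $k$ and over $|\theta-\theta_0|\le r_N$,
\begin{equation}\label{ulln}
\mathbb P_n\psi_\theta^2=\|\psi_{\theta_0}\|^2+o_P(1).
\end{equation}
Indeed, $E(\delta W)^{2+\eta}<\infty$, so the squared envelope restricted to $\{\delta W>n^{1/8}\}$ has mean $O(k^2n^{-\eta/8})$. On the complement, $\psi_\theta^2=O(k^2n^{1/4})$. Apply Hoeffding's inequality on a parameter net of mesh $1/n$, whose cardinality has logarithm $O(\Lambda_N)$. The resulting deviation is $O_P(\Lambda_Nn^{-1/4})$. Finally, $\|\psi_\theta\|^2-\|\psi_{\theta_0}\|^2=O(k^2r_N)$. The same argument proves \eqref{ulln} for the average over the last $\ell$ units.

\emph{The selected function.} Take a triple from Lemma \ref{near}. By \eqref{gam}, adding $o_P(1)$ multiples of $a_1,\dots,a_q$ makes it eligible in Step 2 with probability tending to one. Since $\gamma$ in that lemma is arbitrary, \eqref{ulln} gives
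\begin{equation}\label{sel}
h/\hat\sigma-c_\alpha(\kappa_N\hat b/\hat\sigma)\ge\rho_\kappa(h)-o_P(1).
\end{equation}
By \eqref{gam} again, there is a combination $a'$ of $a_1,\dots,a_q$ with $\|a'\|_\infty=o_P(1)$ such that $\psi'=\hat\psi_{\theta_0}+\delta WD^{a'}_{\theta_0}$ satisfies
\begin{equation}\label{corr}
\psi'\in\cI,\qquad\|\psi'-\hat\psi_{\theta_0}\|=o_P(1),\qquad b(\psi')\le\hat b+o_P(1).
\end{equation}
Thus $\hat\sigma\ge\sigma_\eff-o_P(1)$. By \eqref{pos} and \eqref{sel}, the quantities $\hat\sigma$, $1/\hat\sigma$ and $\kappa_N\hat b$ are all $O_P(1)$.

\emph{The test statistic.} Condition on the first $n$ units. By \eqref{gam} and Taylor expansion, uniformly over $|\theta-\theta_0|\le r_N$,
\[
E(\hat\psi_\theta)=E(D^{\hat a}_\theta)=-v^\top(\theta-\theta_0)+O_P(\Lambda_N/n).
\]
The empirical process of $\hat\psi_\theta-\hat\psi_{\theta_0}$ is uniformly $O_P(kr_N)$. Since $\sqrt N\Lambda_N/n\to0$, we obtain, uniformly on $\Theta_N$,
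\begin{equation}\label{exp}
\ell^{-1/2}\sum_{i>n}\hat\psi_\theta(O_i)=\ell^{-1/2}\sum_{i>n}\hat\psi_{\theta_0}(O_i)-\sqrt\ell\,v^\top(\theta-\theta_0)+o_P(1).
\end{equation}
Write the first term on the right as $\hat\sigma G_N$. As $E|\hat\psi_{\theta_0}|^{2+\eta}=O(k^{2+\eta})$, Lyapunov's theorem shows that the conditional law of $G_N$ converges to $N(0,1)$ in probability.

We have $\max_i\delta_iW_i=O_P(N^{1/(2+\eta)})$. With probability tending to one, therefore, $|\hat\psi_\theta(O_i)|\le T$ for all $i$ and $\theta$. By \eqref{ulln} and \eqref{exp}, uniformly on $\Theta_N$, we have $\hat w/\sqrt\ell=\hat\sigma+o_P(1)$ and $\hat\alpha=\alpha+o_P(1)$. The critical value in \eqref{reject} is then $c_\alpha(\kappa_N\hat b/\hat\sigma)+o_P(1)$.

Fix $h''>0$. By \eqref{exp}, every $\theta\in\Theta_N$ with $v^\top\theta\le\tau_0-h''/\sqrt N$ is rejected once
\[
G_N+h''/\hat\sigma\ge c_\alpha(\kappa_N\hat b/\hat\sigma)+o_P(1).
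\]
In that case $\hat L_N\ge\tau_0-h''/\sqrt N$. Letting $h''$ increase to any given $h'>0$ yields
\begin{equation}\label{pow}
P(\hat L_N>\tau_0-h'/\sqrt N)\ge E\,\Phi\{h'/\hat\sigma-c_\alpha(\kappa_N\hat b/\hat\sigma)\}-o(1).
\end{equation}
For $h'=h$, \eqref{sel} shows that the lower limit is at least $\Phi\{\rho_\kappa(h)\}$. Part (i) and Theorem \ref{main} give the matching upper limit. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{attain}(iii).}
Put $\sigma_*=\sigma_0$ if $\kappa=\infty$, and $\sigma_*=\sigma_\eff$ otherwise. Then $\rho_\kappa(h')=h'/\sigma_*-z(\alpha)$ for all $h'$.

We have $\hat\sigma\ge\sigma_*-o_P(1)$. For finite $\kappa$ this was shown above. If $\kappa=\infty$, then $\kappa_N\hat b=O_P(1)$ gives $\hat b=o_P(1)$. By \eqref{corr}, the function $\psi'-b(\psi')(1-\delta W)$ lies in $\cI$, has sensitivity zero and has norm $\hat\sigma+o_P(1)$. This gives the inequality.

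Since $c_\alpha\ge z(\alpha)$, \eqref{sel} now forces $\hat\sigma\to\sigma_*$ and $c_\alpha(\kappa_N\hat b/\hat\sigma)\to z(\alpha)$ in probability. Apply \eqref{pow} and Theorem \ref{main}. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{point}.}
The derivation of \eqref{loc}--\eqref{exp} does not use $W\le M_N$. With $\kappa_N=0$ it gives $\hat\sigma\to\sigma_\eff$. Since $\cI$ is affine, \eqref{corr} implies $\|\psi'-\psi_\eff\|^2=\|\psi'\|^2-\sigma_\eff^2=o_P(1)$. Hence $\|\hat\psi_{\theta_0}-\psi_\eff\|=o_P(1)$. The result follows from \eqref{exp} at $\theta=\tilde\theta$, the conditional Chebyshev inequality and $n/N\to0$. \qed

\end{document}
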